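# Nash Convergence from Pairwise Preference Feedback without a Sard Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat (2026) proved that comparison-normalized gradient play, which uses one noisy comparison per player and round, converges almost surely to the Nash set of an ordinal potential game with compact action sets. That theorem assumes a Sard condition: the potential values of the equilibria must have empty interior. For stepsizes of order $t^{-p}$, $1/2<p\le1$, and comparison radii of order $t^{-q}$, we show that this condition can be dropped if and only if $p>3/5$ and $p+q>1$. We also obtain finite-time rates. The exponent $3/5$ is caused by the projection, which can turn comparison noise into sustained uphill motion. We then give a different single-comparison rule that needs no Sard condition for any nonincreasing Robbins–Monro stepsizes. With one schedule, it both converges in self-play and has $O(\sqrt T\log T)$ ordinal regret against arbitrary opponents, measured with the exact preference directions.

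## 1 Introduction

Players who can only tell which of two actions they prefer may still learn an equilibrium. Barakat (2026) established this for continuous games through *comparison-normalized gradient play* (CNGP). Each player compares two nearby actions, steps toward the one reported as better, and projects onto the action set. Theorem 5.2 of that paper gives almost-sure last-iterate convergence to the Nash set $\operatorname{NE}(\mathcal G)$ in games with a smooth ordinal potential $\Phi$, provided that

$$\operatorname{int}_{\mathbb R}\Phi(\operatorname{NE}(\mathcal G))=\varnothing. \tag{Sard}$$

This hypothesis concerns a function the players never observe. It is also a real restriction, since a differentiable function can increase along an arc of critical points (Whitney, 1935). It enters through a limiting differential inclusion, an approach that gives no rate. The accompanying regret guarantee has a separate limitation: it controls a finite-resolution surrogate of the ordinal regret. We therefore ask:

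> *When do single comparisons guarantee Nash convergence without (Sard), and is this compatible with low ordinal regret?*

### 1.1 Contributions

**1. Convergence and rates without (Sard).** We prove that unmodified CNGP converges almost surely to the Nash set when the stepsizes are nonincreasing, $\sum_t\eta_t=\infty$, and $\sum_t(\eta_t^{5/3}+\eta_t\delta_t)<\infty$, where $\delta_t$ is the comparison radius. The same argument gives an $O(T^{-1/5})$ average stationarity gap on compact convex action sets, and an $O(t^{-1/4})$ last-iterate rate for gradient-dominated potentials (Theorem 3.1).

**2. Sharpness.** For every power schedule allowed by Barakat (2026) that violates our summability condition, we construct a game in which CNGP has a non-Nash accumulation point with probability at least $1/2$. The game satisfies all the hypotheses of the earlier theorem except (Sard). The boundary exponents are included (Theorem 3.2).

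**3. Convergence together with exact ordinal regret.** We replace the projection by a reweighting step that is affine in the observed comparison. This removes (Sard) for all nonincreasing Robbins–Monro stepsizes. A small random perturbation of play also gives $O(\sqrt T\log T)$ ordinal regret, with no surrogate (Theorem 4.1).

### 1.2 Related Work

**Learning from comparisons.** The model, the ordinal regret and CNGP are due to Barakat (2026), and the estimator goes back to dueling optimization (Saha et al., 2021). Barakat (2026, Appendix E) also treats *unconstrained* games with a coercive potential. There, $\sum_t(\eta_t^2+\eta_t\delta_t)<\infty$ suffices without (Sard), and the stationarity rate is $O(T^{-1/2})$. Theorem 3.2 shows that this convergence result does not extend to compact action sets. Bervoets et al. (2020) study related games with numerical payoff feedback.

**Stochastic approximation.** Empty-interior conditions are standard in the differential inclusion method (Benaïm et al., 2005; Majewski et al., 2018). Direct descent arguments avoid them for unconstrained gradient methods (Bertsekas and Tsitsiklis, 2000). For projected stochastic gradients, Davis and Drusvyatskiy (2019) use the Moreau envelope as a Lyapunov function. We borrow this idea. Because each player normalizes by a different factor, we must let the envelope parameter vanish.

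**Counterexamples.** Ríos-Zertuche (2020) uses a Whitney-type arc to obtain noncritical accumulation points for the subgradient method on a nonsmooth function. Our potentials have Lipschitz gradients and are convex in each player's action. We obtain a Whitney function from Assouad's embedding, following Hajłasz (2003). The mechanism behind the exponent $3/5$ is modeled on Brownian ratchets (Reimann, 2002).

**Multiplicative updates.** Our second algorithm combines linear multiplicative updates (Cesa-Bianchi et al., 2007), fixed share (Herbster and Warmuth, 1998), and play at the mean of a continuous distribution (see van der Hoeven et al., 2018).

## 2 Continuous Games and Comparison-Normalized Play

**Games.** Player $i\in[N]$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ containing a ball with center $c_i$ and radius $\rho_i>0$. The cost $J_i$ is $C^1$ near $\mathcal X=\prod_i\mathcal X_i$. Put $\rho=\min_i\rho_i$ and $R=\operatorname{diam}\mathcal X$. Norms are Euclidean unless marked, $\operatorname{sgn}0=0$, and $\mathbb E_t$ conditions on the history before round $t$. Positive constants $c,C$ may change from line to line.

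**Feedback.** At the played profile $x_t$, player $i$ draws $U_{i,t}$ uniformly from the unit sphere and observes

$$Y_{i,t}=\xi_{i,t}\operatorname{sgn}\big(J_i(x_{i,t}+\delta_tU_{i,t},x_{-i,t})-J_i(x_{i,t}-\delta_tU_{i,t},x_{-i,t})\big).$$

The independent sign $\xi_{i,t}$ equals $1$ with probability $\frac12+\nu_i$, where $\nu_i\in(0,\frac12]$. Comparisons are *exact* if $\nu_i=\frac12$. Let $\kappa_d$ be the mean absolute value of a coordinate of a uniform unit vector in $\mathbb R^d$, and set

$$G_i=(2\nu_i\kappa_{d_i})^{-1},\qquad \widehat D_{i,t}=G_iY_{i,t}U_{i,t}.$$

We write $D_i^{\delta_t}(x_t)$ for the mean of $\widehat D_{i,t}$ given $x_t$.

**The algorithm.** For $0<\delta<\rho$, let $\mathsf Q_{i,\delta}(z)=c_i+(1-\delta/\rho_i)(z-c_i)$. For $z\in\mathcal X_i$, the $\delta$-ball around this point lies in $\mathcal X_i$. CNGP is the recursion

$$x_{i,t}=\mathsf Q_{i,\delta_t}(z_{i,t}),\qquad z_{i,t+1}=\Pi_{\mathcal X_i}(z_{i,t}-\eta_t\widehat D_{i,t}),$$

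where $\Pi$ is Euclidean projection and $z_t$ is called the reference iterate.

**Assumption 2.1** (Smooth ordinal potential). There is a function $\Phi$ with $L$-Lipschitz gradient near $\mathcal X$ such that every unilateral deviation of any player $i$ changes $J_i$ and $\Phi$ with the same sign.

**Assumption 2.2** (Pseudoconvexity and nondegeneracy). For all $i$, $x\in\mathcal X$ and $u\in\mathcal X_i$:

- (a) $\langle\nabla_iJ_i(x),u-x_i\rangle\ge0$ implies $J_i(u,x_{-i})\ge J_i(x)$;
- (b) $\nabla_iJ_i(x)=0$ if and only if $\nabla_i\Phi(x)=0$.

These are the hypotheses on the game in Barakat (2026, Theorem 5.2), with (Sard) omitted.

**Stationarity gap.** Fix $M>0$ with $\|\nabla\Phi\|\le M$ on $\mathcal X$, and let

$$\operatorname{Gap}(x)=\max_{u\in\mathcal X}\langle\nabla\Phi(x),x-u\rangle .$$

This function is nonnegative and $(M+LR)$-Lipschitz. Under both assumptions its zero set is $\operatorname{NE}(\mathcal G)$, as in Barakat (2026). Indeed, an equilibrium minimizes $\Phi$ in each block, so its gap is zero. Conversely, suppose $\operatorname{Gap}(x)=0$ and player $i$ can improve. By (a), $\langle\nabla_iJ_i(x),u-x_i\rangle<0$ on a nonempty open set of $u\in\mathcal X_i$. On that set $\langle\nabla_i\Phi(x),u-x_i\rangle$ is nonpositive by Assumption 2.1, hence zero. Thus $\nabla_i\Phi(x)=0$, contradicting (b).

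By compactness, $\operatorname{Gap}(x_t)\to0$ therefore implies $\operatorname{dist}(x_t,\operatorname{NE}(\mathcal G))\to0$.

## 3 Last-Iterate Nash Convergence of CNGP

### 3.1 Convergence and Rates

**Theorem 3.1** (Convergence without a Sard condition). *Let Assumption 2.1 hold, and run CNGP with nonincreasing stepsizes $\eta_t>0$ and radii $\delta_t\in(0,\rho)$.*

*(i) For every $T$,*

$$\sum_{t\le T}\eta_t\,\mathbb E[\operatorname{Gap}(x_t)^2]\le C\Big(1+\sum_{t\le T}(\eta_t^{5/3}+\eta_t\delta_t)\Big),$$

*where $C$ depends only on $L,M,R,\rho,(d_i,\nu_i)_i$ and an upper bound on $\eta_1$. In particular, $\eta_t=T^{-3/5}$ and $\delta_t\le T^{-2/5}$ give $\frac1T\sum_{t\le T}\mathbb E\operatorname{Gap}(x_t)=O(T^{-1/5})$.*

*(ii) Suppose $\sum_t\eta_t=\infty$ and $\sum_t(\eta_t^{5/3}+\eta_t\delta_t)<\infty$. Then almost surely $\Phi(x_t)$ converges and $\operatorname{Gap}(x_t)\to0$. Under Assumption 2.2, $\operatorname{dist}(x_t,\operatorname{NE}(\mathcal G))\to0$ almost surely.*

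*(iii) Suppose $\Phi-\min_{\mathcal X}\Phi\le K\operatorname{Gap}$ on $\mathcal X$ for some $K$, as holds for convex $\Phi$. Then $\eta_t=\eta t^{-3/4}$ and $\delta_t=\delta t^{-1/2}$ give $\mathbb E\Phi(x_t)-\min_{\mathcal X}\Phi=O(t^{-1/4})$.*

The proof is in Appendix A.

### 3.2 Sharpness of the Conditions

Consider the schedules proposed by Barakat (2026):

$$\eta_t=\eta t^{-p},\qquad\delta_t=\delta t^{-q},\qquad \tfrac12<p\le1,\quad q,\eta,\delta>0. \tag{1}$$

**Theorem 3.2** (Nonconvergence). *Fix a schedule (1) with $p\le3/5$ or $p+q\le1$. There are a game and an initial point such that:*

- *the action sets are boxes, with $\rho>\delta$;*
- *all players have the same cost $\Phi$, which has a Lipschitz gradient and is convex in each player's action;*
- *with exact comparisons, CNGP satisfies $\limsup_t\operatorname{dist}(x_t,\operatorname{NE}(\mathcal G))>0$ with probability at least $1/2$.*

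The proof is in Appendix B. These games satisfy Assumptions 2.1 and 2.2, so the two theorems give a complete classification.

**Corollary 3.3** (Exact threshold). *A schedule (1) gives almost-sure convergence of CNGP to the Nash set, from every initial point and in every game with $\rho>\delta$ satisfying Assumptions 2.1 and 2.2, if and only if*

$$p>3/5\qquad\text{and}\qquad p+q>1 .$$

The exponents have an intuitive explanation. By round $t$ the players can travel a distance of order $t^{1-p}$. A systematic force of order $t^{p-1}$ can therefore raise the potential by a constant. Finite comparison radii can supply a force of order $\delta_t$. Noise reflected at a constraint can supply a force of order $\eta_t^{2/3}$. Comparing these with $t^{p-1}$ gives the two conditions.

## 4 Nash Convergence with Exact Ordinal Regret

Let $D_i=\nabla_iJ_i/\|\nabla_iJ_i\|$, with $D_i=0$ where the gradient vanishes. The ordinal directional regret is

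$$\operatorname{Reg}^D_{i,T}=\sup_{u\in\mathcal X_i}\sum_{t\le T}\langle D_i(x_t),x_{i,t}-u\rangle .$$

Barakat (2026, Theorem 5.1) bounds the analogue with $D_i^{\delta_t}$ in place of $D_i$, and shows that such a bound need not control $\operatorname{Reg}^D_{i,T}$. That bound uses stepsizes of order $T^{-1/2}$, whereas Corollary 3.3 requires $p>3/5$. The following rule addresses both issues.

**Comparison-normalized reweighting.** We drop the player index. The player keeps a probability density $\pi_t$ relative to the uniform distribution on $\mathcal X_i$, starting from $\pi_1\equiv1$. Let $z_t$ and $\Sigma_t$ be its mean and covariance. Set

$$\mu_t=\max\{2GR\eta_t,\log^{-2}(t+2)\},\quad\alpha_t=(t+1)^{-2},\quad\varsigma_t=\frac\rho{4t},\quad\delta_t=\frac{\varsigma_t}t .$$

In round $t$ the player does the following.

1. Play $x_t=\mathsf Q_{2\varsigma_t}(z_t)+\varsigma_tZ_t$, with $Z_t$ drawn independently and uniformly from the unit ball.
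2. Make one comparison at radius $\delta_t$ and form $\widehat D_t$.
3. Put $w_t=\eta_t(\mu_tI+\Sigma_t)^{-1}\widehat D_t$ and update

$$\pi_{t+1}(u)=(1-\alpha_t)\,\pi_t(u)\big(1-\langle w_t,u-z_t\rangle\big)+\alpha_t. \tag{2}$$

All queries are feasible. Since $\|w_t\|\le1/(2R)$, the function $\pi_{t+1}$ is again a probability density.

**Theorem 4.1** (Convergence and exact ordinal regret).

*(i) Let Assumption 2.1 hold, and let all players use this rule with common nonincreasing stepsizes satisfying $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then almost surely $\Phi(x_t)$ converges and $\operatorname{Gap}(x_t)\to0$. Under Assumption 2.2, $\operatorname{dist}(x_t,\operatorname{NE}(\mathcal G))\to0$ almost surely.*

*(ii) In any game, let player $i$ satisfy Assumption 2.2(a) and use this rule with $\eta_t=1/(\sqrt t\log(t+2))$. Let the opponents choose $x_{-i,t}$ arbitrarily from the earlier history and their own randomness. Then*

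$$\mathbb E\big[\max\{\operatorname{Reg}^D_{i,T},0\}\big]\le C\sqrt T\log(T+2),$$

*where $C$ depends only on $d_i,\nu_i,R,\rho$.*

The schedule in (ii) satisfies the conditions of (i). The proof is in Appendix C. The rule requires integrals over $\mathcal X_i$, and we make no claim about its computational cost or about optimal dependence on the dimension.

## 5 Conclusion and Future Work

We have determined exactly which schedules (1) allow the Sard condition to be removed from the convergence theorem for CNGP. Changing the update removes it for all nonincreasing Robbins–Monro stepsizes. Our counterexamples use many players, a specially chosen initial point, and potentials of class $C^{1,1}$. The threshold for smoother potentials and the optimal finite-time rate remain open.

## A Proofs for Section 3.1: Convergence and Rates

We use the following form of the Robbins–Siegmund (1971) theorem. If $W_t,A_t\ge0$ are adapted and $\mathbb E_tW_{t+1}\le W_t-A_t+b_t$ for summable constants $b_t\ge0$, then almost surely $W_t$ converges and $\sum_tA_t<\infty$.

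**Lemma A.1** (Comparison bias). *If the queries of radius $\delta$ at $x$ are feasible, then for every $y\in\mathcal X$,*

$$\big\|\,\|\nabla_i\Phi(y)\|\,D_i^\delta(x)-\nabla_i\Phi(y)\big\|\le C_{d_i}L(\|x-y\|+\delta).$$

*Proof.* Put $g=\nabla_i\Phi(y)$, which we may assume is nonzero, and $\epsilon=L(\|x-y\|+\delta)$. The central difference quotient of $\Phi$ at $x$ in direction $U$ is within $\epsilon$ of $\langle g,U\rangle$. Hence the noiseless comparison equals $\operatorname{sgn}\langle g,U\rangle$ unless $|\langle g,U\rangle|\le\epsilon$. This event has probability at most $C_{d_i}\epsilon/\|g\|$. By rotational symmetry, $\mathbb E[\operatorname{sgn}\langle g,U\rangle U]=\kappa_{d_i}g/\|g\|$, and the claim follows. ∎

### Proof of Theorem 3.1

**Step 1: The envelope.** For $z\in\mathcal X$ and $\lambda>0$, let

$$V_\lambda(z)=\min_{y\in\mathcal X}\Big\{\Phi(y)+\frac{\|y-z\|^2}{2\lambda}\Big\}.$$

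Then $\Phi-M^2\lambda/2\le V_\lambda\le\Phi$. Fix any minimizer $y$, and put $h=(z-y)/\lambda$ and $g=\nabla\Phi(y)$. Optimality in block $i$ gives $\langle g_i-h_i,u-y_i\rangle\ge0$ for all $u\in\mathcal X_i$. Taking $u=z_i$ yields

$$\langle g_i,h_i\rangle\ge\|h_i\|^2,\qquad\|h_i\|\le\|g_i\|,\qquad\|h\|\le M. \tag{3}$$

Optimality also gives $\operatorname{Gap}(y)\le R\|h\|$, so

$$\operatorname{Gap}(z)\le\big(R+(M+LR)\lambda\big)\|h\|. \tag{4}$$

For $\lambda'\le\lambda$, testing the feasible point $z-\lambda'h$ shows that

$$V_{\lambda'}(z)+M^2\lambda'\le V_\lambda(z)+M^2\lambda. \tag{5}$$

**Step 2: Drift.** Take $z=z_t$ and $\lambda=\lambda_t:=\eta_t^{1/3}$. Using $y$ as a test point at $z_{t+1}$, nonexpansiveness of the projection gives

$$\mathbb E_tV_{\lambda_t}(z_{t+1})\le V_{\lambda_t}(z_t)-\eta_t\langle h,D^{\delta_t}(x_t)\rangle+C\eta_t^2/\lambda_t .$$

We have $\|x_t-y\|\le\lambda_t\|h\|+C\delta_t$. For each block with $h_i\ne0$, Lemma A.1 and (3) give

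$$\langle h_i,D_i^{\delta_t}(x_t)\rangle\ge\frac{\langle h_i,g_i\rangle}{\|g_i\|}-C\frac{\|h_i\|}{\|g_i\|}(\lambda_t\|h\|+\delta_t)\ge\frac{\|h_i\|^2}M-C(\lambda_t\|h\|+\delta_t).$$

Summing over the blocks and applying Young's inequality, we obtain

$$\langle h,D^{\delta_t}(x_t)\rangle\ge\|h\|^2/(2M)-C(\lambda_t^2+\delta_t).$$

Let $W_t=V_{\lambda_t}(z_t)+M^2\lambda_t-\min_{\mathcal X}\Phi\ge0$. Since $\eta_t\lambda_t^2=\eta_t^2/\lambda_t=\eta_t^{5/3}$, (4) and (5) give

$$\mathbb E_tW_{t+1}\le W_t-c\,\eta_t\operatorname{Gap}(z_t)^2+C(\eta_t^{5/3}+\eta_t\delta_t). \tag{6}$$

**Step 3: Conclusions.** Summing (6) and using $\|x_t-z_t\|\le C\delta_t$ proves (i).

For (ii), the Robbins–Siegmund theorem shows that almost surely $\Phi(z_t)$ converges and $\sum_t\eta_t\operatorname{Gap}(z_t)^2<\infty$. The gap of $z_t$ changes by at most $C\eta_t$ per round. If it is at least $2\epsilon$ in some round, it stays at least $\epsilon$ over a stretch of total stepsize at least $\epsilon/C$. Such a stretch contributes at least $\epsilon^3/C$ to the tail of the series. Hence $\operatorname{Gap}(z_t)\to0$. As in Barakat (2026), the radii in the asymptotic statement (ii) are understood to satisfy $\delta_t\to0$, so both conclusions pass to $x_t$.

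For (iii), $u_t=\mathbb EW_t$ satisfies $u_t\le K\,\mathbb E\operatorname{Gap}(z_t)+M^2\lambda_t$. By (6) and the inequalities of Jensen and Young,

$$u_{t+1}\le u_t-ct^{-3/4}u_t^2+Ct^{-5/4}\le(1-1/t)u_t+C't^{-5/4}.$$

Multiplying by $t$ and summing gives $u_t=O(t^{-1/4})$. Finally, $\Phi(x_t)-\min_{\mathcal X}\Phi\le W_t+C\delta_t$. ∎

## B Proofs for Section 3.2: Sharpness

**Proof outline.** Some players move along an infinitely long track folded into a bounded set. A function $b$ oscillates along the track with a very small gradient. Each oscillation sends a switch variable through a non-equilibrium position. We keep the players moving by one of two mechanisms:

- **Case I**, $p+q\le1$: the bias of finite comparisons.
- **Case II**, $p\le3/5$ and $p+q>1$: noise reflected at a constraint.

In both cases $p<1$. Put $\tau_t=\eta t^{1-p}/(1-p)$. Fix an integer $m$ with $3/m<\min\{q,p/3\}$, and let $\varrho(a)=a^{-3/m}$. The motion starts at a large round $t_0$. All $o(\cdot)$ estimates in $t$ are deterministic and uniform for $t\ge t_0$ as $t_0\to\infty$.

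### B.1 The track

**Lemma B.1.** *There are a smooth curve $\gamma:(a_*,\infty)\to\mathbb R^k$, a bounded open set $\mathcal T$ containing it, a smooth map $a:\mathcal T\to(a_*,\infty)$ with $a\circ\gamma=\mathrm{id}$, and a function $b\in C^{1,1}(\mathbb R^k)$ with the following properties. Write $n(v)=v-\gamma(a(v))$.*

*(a) We have $\|\gamma'\|\le C$ and $\|\gamma''\|\le C/\varrho$. On $\mathcal T$, $\|n\|<\varrho(a)$, $n\perp\nabla a$, $\frac12\le\|\nabla a\|\le2$, and the second and third derivatives of $a$ are bounded.*

*(b) If $a(v)$ is large and $\|n(v)\|\le\varrho(a(v))/8$, then the ball of radius $c\varrho(a(v))$ around $v$ lies in $\mathcal T\cap\{\|n\|\le\varrho(a)/4\}$.*

*(c) On $\mathcal T$, $b=\sin\log\log a+O(1/a)$ and $\|\nabla b\|\le C/(a\log a)$.*

*Proof.* By Assouad (1983), the circle $\mathbb R/2\pi\mathbb Z$ has an embedding $\omega$ into a Euclidean space with

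$$\|\omega(\theta)-\omega(\theta')\|\asymp\operatorname{dist}(\theta,\theta')^{1/(m+1)}.$$

Define $b(\omega(\theta))=\sin\theta$. Then $|b(x)-b(x')|\le C\|x-x'\|^{m+1}$ on the image of $\omega$. By Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4), such a function has a $C^{m,1}$ extension with bounded derivatives, whose derivatives of orders $1,\dots,m$ vanish on that image.

Let $\lambda(a)=(a\log a)^{-1/m}\ge\varrho(a)$. On $[a-\lambda(a),a+\lambda(a)]$, the curve $\omega(\log\log\cdot)$ oscillates by $O(\lambda(a))$. Take a smooth probability density $\psi$ supported in $[-1,1]$, and define

$$\tilde\omega(a)=\int\omega(\log\log a')\,\psi\Big(\frac{a'-a}{\lambda(a)}\Big)\frac{da'}{\lambda(a)} .$$

For $j=1,2$, the $j$th derivative in $a$ of the kernel has integral zero and $L^1$ norm $O(\lambda^{-j})$. Therefore $\tilde\omega(a)=\omega(\log\log a)+O(\lambda)$, $\tilde\omega'=O(1)$ and $\tilde\omega''=O(1/\lambda)$.

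Identifying $\mathbb C$ with $\mathbb R^2$, set

$$\gamma(a)=\big(e^{\mathrm ia},e^{\mathrm ia^{(m-1)/m}},\dots,e^{\mathrm ia^{1/m}},a^{-1/m},\tilde\omega(a)\big).$$

We claim that

$$a'\ge a+2\pi\quad\Longrightarrow\quad\|\gamma(a')-\gamma(a)\|\ge a^{-2/m}/6. \tag{7}$$

Put $x=a^{1/m}$, $x'=(a')^{1/m}$ and $\Delta_j=(x')^j-x^j$. If $\Delta_1\ge1$, then $1/x-1/x'\ge1/(2x^2)$. Otherwise, since $\Delta_m>1$, some $j$ has $\Delta_j<1\le\Delta_{j+1}$. As $\Delta_{j+1}\le(x+x')\Delta_j\le3x\Delta_j$, we get $|e^{\mathrm i\Delta_j}-1|\ge1/(6x)$. This proves (7).

Let $\mathcal T$ consist of the points $\gamma(a)+n$ with $a>a_*$, $\|n\|<\varrho(a)$ and $n\perp(\mathrm ie^{\mathrm ia},0,\dots,0)$. The first complex coordinate of such a point has argument $a$ modulo $2\pi$. For large $a_*$, (7) shows that the representation is unique. Thus $\mathcal T$ is open, and $a(v)$ is locally a branch of the argument of that coordinate, whose modulus is close to $1$. This gives (a) and (b).

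Regard $b$ as a function of the last block of $v$. That block is within $C\lambda(a)$ of $\omega(\log\log a)$, so Taylor's theorem gives (c). ∎

**Cutoffs.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Put

$$\chi_{\mathcal T}=\chi\big(\|n\|/\varrho(a)\big)\Big(1-\chi\big((a-a_*)/4\big)\Big).$$

Its derivatives of order $j\le2$ are $O(\varrho^{-j})$.

Each term $F$ below that contains the factor $\chi_{\mathcal T}$ is locally $C^{1,1}$ for $v\in\mathcal T$, has bounded second derivatives, and satisfies $|F|+\|\nabla F\|=O(\varrho(a))$. Its extension by zero is then globally $C^{1,1}$. To see this, note that the functions $F\chi(a/K)$ vanish for $v$ outside a compact subset of $\mathcal T$. Their gradients are uniformly Lipschitz, and they converge in $C^1$ as $K\to\infty$.

### B.2 The game

Choose $B>\delta$ with $\mathcal T\subset(-B/2,B/2)^k$. We use a starter $w\in\mathbb R$, a switch $y\in\mathbb R$, and the track variable $v\in\mathbb R^k$.

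Each of these $k+2$ coordinates is the **average of the actions of three scalar players**. These players have action set $[-B,B]$, with $c_i=0$ and $\rho_i=B$. Let $\Xi$ collect their deviations from their averages, and let $\Xi_v=(\Xi_{j,l})_{j\le k,\,l\le3}$ be the part belonging to $v$. In Case II there is one more player, with action $(s,s')\in[0,2B]^2$, center $(B,B)$ and $\rho_i=B$.

The common cost is

$$\Phi=K_2\|\Xi\|^2-K_1w+\chi_0(w)W,\qquad W=\tfrac12\chi_{\mathcal T}\|n\|^2-\tfrac12y^2-2By\,b(v)+E .$$

The term $E$ is specified below. It is $C^{1,1}$, is symmetric within each triple, does not involve the starter or switch players, and is convex in $(s,s')$.

With exact comparisons, a scalar player's estimator is the sign of its central difference, whichever direction is sampled. We start the members of each triple at the same point, so they stay equal. The term $K_2\|\Xi\|^2$ then cancels in every comparison.

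Once $E$ and $t_0$ are fixed, we choose the remaining data in the following order.

1. Start the starter's reference iterate at $0$. If it takes a projected upward step in every round, its played values $w_t$ are strictly increasing. Choose a smooth nondecreasing $\chi_0:\mathbb R\to[0,1]$ with $\chi_0(w_{t_0-1})=0$ and $\chi_0(w_{t_0})=1$.
2. Choose $K_1>\|\chi_0'\|_\infty\max_{\mathcal X}|W|$. The starter then does step upward in every round.
3. Choose $K_2$ larger than the Lipschitz constant of the gradient of the other terms. Then $\Phi$ is convex in every player's action.

Before round $t_0$, all players outside the starter's triple see ties, so their reference iterates do not move. From $t_0$ on, they compare values of $W$. We may therefore choose the initial point so that $v_{t_0}=\gamma(\tau_{t_0})$ and the reference value of $s$ at $t_0$ is $0$. The later motion does not depend on $\chi_0,K_1,K_2$.

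### B.3 Motion along the track

Write $a_t=a(v_t)$ and $n_t=n(v_t)$. For a constant $\vartheta\in(0,1)$ chosen later, call round $t$ *regular* if

$$v_u\in\mathcal T,\qquad\|n_u\|\le\varrho(a_u)/8,\qquad a_u\ge\vartheta\tau_u\qquad\text{for all }t_0\le u\le t .$$

The steps have size $O(\eta_t)$. By induction, regular rounds satisfy $a_t\le C\tau_t\le t$, and hence

$$\delta_t+\eta_t^{1/3}=o(\varrho(a_t)).$$

By Lemma B.1(b), $\chi_{\mathcal T}=1$ along all query segments and along the next step. The projections of the $v$-players are inactive. Since $\delta_t-\delta_{t+1}=o(\eta_t)$, we have

$$v_{t+1}=v_t-\eta_t\operatorname{sgn}(\mathbf g_t)+o(\eta_t), \tag{8}$$

where $\mathbf g_{t,j}$ is $3/(2\delta_t)$ times the central difference seen by a player of coordinate $v_j$. In each case we will write

$$\mathbf g_t=\nabla\big(\tfrac12\|n\|^2\big)(v_t)+f_t\nabla a(v_t)+e_t \tag{9}$$

and give a deterministic bound $\ell_t\ge\|e_t\|+\eta_t$. Put

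$$\phi_t=|f_t|+\ell_t,\qquad A_t=a_t-\frac{\|n_t\|^2}{2\phi_t}.$$

**Lemma B.2.** *There are $c_*\in(0,\frac12)$ and $C_*$, depending only on the track, with the following property for large $t_0$. Suppose that round $t$ is regular, $\phi_t\le1$, $|\phi_{t+1}-\phi_t|\le c_*\eta_t$ and $\|n_t\|\le C_*\phi_t$. Then $\|n_{t+1}\|\le C_*\phi_{t+1}$. If also $f_t\le-C_*\ell_t$, then $A_{t+1}\ge A_t+c_*\eta_t$.*

*Proof.* For $|f|\le1$, the function $P_f=\frac12\|n\|^2+fa$ has a bounded Hessian on $\mathcal T$, and

$$\nabla P_f=n+\big(f-\langle n,\gamma'(a)\rangle\big)\nabla a .$$

The two terms are orthogonal, so $\|\nabla P_f\|\asymp\|n\|+|f|$. Apply Taylor's theorem to (8), using $\langle g,\operatorname{sgn}g'\rangle\ge\|g\|_1-2\|g-g'\|_1$. This gives $c_1\in(0,1)$ such that

$$|f_t-f|+\ell_t\le c_1(\|n_t\|+|f|)\ \Longrightarrow\ P_f(v_{t+1})\le P_f(v_t)-c_1\eta_t(\|n_t\|+|f|). \tag{10}$$

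Choose $C_1$ with $\|n_{t+1}-n_t\|\le C_1\eta_t$. Set $C_*=2(1/c_1+C_1)$ and $c_*=c_1/(2C_*^2)$. Since $\phi_t\ge\eta_t$, we have $\phi_{t+1}/\phi_t\in[\frac12,2]$.

If $\|n_t\|\ge\phi_t/c_1$, then (10) with $f=0$ gives $\|n_{t+1}\|\le\|n_t\|-c_1\eta_t\le C_*\phi_{t+1}$. Otherwise $\|n_{t+1}\|\le(1/c_1+C_1)\phi_t\le C_*\phi_{t+1}$.

If $f_t\le-C_*\ell_t$, then (10) applies with $f=-\phi_t$ and gives

$$a_{t+1}-\|n_{t+1}\|^2/(2\phi_t)\ge A_t+c_1\eta_t .$$

Replacing $\phi_t$ by $\phi_{t+1}$ changes the left side by at most $C_*^2c_*\eta_t=c_1\eta_t/2$. ∎

**Lemma B.3.** *If all rounds $t\ge t_0$ are regular, play has a non-Nash accumulation point.*

*Proof.* Here $a_t\asymp\tau_t$. By Lemma B.1(c),

$$b(v_t)=\sin\log\log\tau_t+o(1),\qquad b(v_{t+1})-b(v_t)=o(\eta_t).$$

Put $\sigma_t=y_t+2Bb(v_t)$. Since $W$ is quadratic in $y$, the switch's reference iterate moves by $\eta_t\operatorname{sgn}\sigma_t$, clipped to $[-B,B]$.

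There are stretches of arbitrarily large total stepsize on which, alternately, $b\ge3/4$ and $b\le-3/4$. The reference iterate therefore crosses $-B/2$ upward infinitely often. At such a crossing $\sigma_t>0$. From then until $y_t$ reaches $0$, both $y_t$ and $\sigma_t$ increase by $(1+o(1))\eta_t$ per round.

Some accumulation point thus has $\Xi=0$, $\chi_0(w)=1$, $y=0$ and $\sigma\ge B/2$. At this point, each switch player has an interior action and a partial derivative equal to $-\sigma/3\ne0$. ∎

The Nash set is closed. To prove Theorem 3.2, it remains to choose $E$ so that, with probability at least $1/2$, all rounds are regular.

### B.4 Case I: finite-comparison bias

Take $\vartheta=c_*$ and

$$E=-\Lambda\,\chi_{\mathcal T}(v)\,\chi\big(\|\Xi_v\|/\varrho(a)\big)\sum_{j=1}^k\partial_ja(v)\sum_{l=1}^3\Xi_{j,l}|\Xi_{j,l}| .$$

On its support $\|\Xi_v\|\le\varrho(a)$, so the extension argument of Section B.1 applies.

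When one player of coordinate $v_j$ moves by $\pm\delta_t$, the average moves by $\pm\delta_t/3$. The deviations become $\pm\delta_t(\frac23,-\frac13,-\frac13)$, and the inner sum equals $\pm\frac29\delta_t^2$. Hence (9) holds with

$$f_t=-\tfrac23\Lambda\delta_t,\qquad\|e_t\|\le C\Big(\delta_t+\frac1{a_t\log a_t}+\Lambda\delta_t^2\Big),$$

where $C$ does not depend on $\Lambda$.

Since $q\le1-p<p$, both $1/(a_t\log a_t)$ and $\eta_t$ are $o(\delta_t)$ in regular rounds. We may thus take $\ell_t=(C+1)\delta_t$ and $\Lambda=\frac32C_*(C+1)$. Then $f_t=-C_*\ell_t$, and $\phi_t$ is a constant multiple of $\delta_t$. Starting from $n_{t_0}=0$, Lemma B.2 gives inductively

$$\|n_t\|\le C_*\phi_t=o(\varrho(a_t)),\qquad a_t\ge A_t\ge\tau_{t_0}+c_*\sum_{u=t_0}^{t-1}\eta_u\ge c_*\tau_t .$$

All rounds are therefore regular.

### B.5 Case II: reflected noise

Put $h_t=\eta_t^{1/3}$, $\varepsilon=c_*/2$ and $\beta=p/(3(1-p))\in(\frac13,\frac12]$. Let $r(a)$ be the constant multiple of $a^{-\beta}$ satisfying $r(\vartheta\tau_t)=h_t$, and let $\varphi$ be an antiderivative of $1/r$.

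Choose a smooth $2\pi$-periodic function $\Psi$ with $\Psi'\le3$ everywhere and $\Psi'=-1$ wherever $\cos\ge-\frac12$. This is possible because the latter set is two thirds of the circle. Writing $r=r(a(v))$ and $\varphi=\varphi(a(v))$, define

$$E=s'+K_0s^2+\varepsilon\,\chi_{\mathcal T}(v)\,\chi(s/r)\big[rs(2+\sin\varphi)+r^3\Psi(\varphi)\big].$$

On the support of the last term, $|s|\le r=O(\varrho)$. Its derivatives of order $j\le2$ are therefore $O(r^{2-j})$, and $E$ is $C^{1,1}$. Choose $K_0$ so that $E$ is convex in $(s,s')$.

Let $\zeta_t$ be the reference value of $s$. Add to the definition of regularity the requirement $\zeta_u\le h_u^2\log^3u$ for $t_0\le u\le t$. Write $r_t=r(a_t)$ and $\varphi_t=\varphi(a_t)$. Unnumbered constants may now depend on $\vartheta$.

**Step 1: The dynamics in regular rounds.** We have $ch_t\le r_t\le h_t$ and $0\le s_t-\zeta_t\le\delta_t$. Since $q>1-p\ge2p/3$,

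$$\delta_t+\eta_t+\frac1{a_t\log a_t}=O\big(h_t^2/\log t\big).$$

In particular $s_t+\delta_t=o(r_t)$, so the cutoffs equal $1$ along all queries. Differentiating $E$ and using $r'=O(r/a)$ gives (9) with

$$f_t=\varepsilon\big(s_t\cos\varphi_t+r_t^2\Psi'(\varphi_t)\big),\qquad\ell_t=h_t^2/\sqrt{\log t}. \tag{11}$$

The planar player's gradient is $(\varepsilon r_t(2+\sin\varphi_t)+2K_0s_t,\,1)$. Let $X_t$ be the first coordinate of that player's estimator, so that $|X_t|\le1/\kappa_2=\pi/2$. Write $X_t=\bar X_t+N_t$ with $\bar X_t=\mathbb E_tX_t$. Lemma A.1, applied to $W$, and the fact that ties have probability $O(\delta_t)$ give

$$\zeta_{t+1}=\max\{0,\zeta_t-\eta_t\bar X_t-\eta_tN_t\},\quad\tfrac12\varepsilon r_t\le\bar X_t\le4\varepsilon r_t\le h_t,\quad\mathbb E_tN_t^2=\tfrac{\pi^2}8+o(1). \tag{12}$$

From the first irregular round on, redefine the $N_t$ as independent fair signs times $\pi/\sqrt8$.

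By (11), $|\phi_{t+1}-\phi_t|\le(\varepsilon\pi/2+o(1))\eta_t\le c_*\eta_t$. Lemma B.2 therefore applies in every regular round. Up to and including the first irregular round, it gives

$$\|n_t\|+|a_t-A_t|=O(\phi_t)=o(r_t). \tag{13}$$

**Step 2: Checkpoints.** Call $a$ a *checkpoint* if $\varphi(a)\equiv\pm7\pi/12$ modulo $2\pi$. The intervals between checkpoints are alternately *low*, where $\varphi\in[-7\pi/12,7\pi/12]$ modulo $2\pi$, and *high*. By (13), $\varphi_t=\varphi(A_t)+o(1)$. From (11), $f_t\le-\varepsilon r_t^2/2\le-C_*\ell_t$ in each of the following situations:

- (a) $A_t$ is in a low interval and $s_t\le r_t^2/2$, since then $\cos\varphi_t\ge-\frac12$;
- (b) $A_t$ is in a high interval and $s_t\ge8r_t^2$, since then $\cos\varphi_t\le0$;
- (c) $\varphi(A_t)$ is within $\pi/24$ of a checkpoint phase, since then $-\frac12\le\cos\varphi_t\le0$.

In each situation $A_{t+1}\ge A_t+c_*\eta_t$. The increments of $\varphi(A_t)$ are $o(1)$, so by (c), $A_t$ never crosses a checkpoint backward. In particular, up to and including the first irregular round,

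$$a_t\ge a_u-1\qquad\text{for }t_0\le u\le t. \tag{14}$$

**Step 3: A likely event.** Put $H=48/\varepsilon$ and $T_0=8/c_*$. Let $\Gamma$ be the piecewise linear path on $[0,2+2T_0]$ that starts at $0$ and then, in order:

1. falls by $H$ in time $1$;
2. stays constant for time $T_0$;
3. rises by $T_0+10$ in time $1$;
4. stays constant for time $T_0$.

Divide time into epochs $[u,2u)$ with $u=2^jt_0$. Within an epoch, a *trial* starts at each round $l$ that has $\zeta_l\le Hh_l^2$ and does not belong to an earlier trial of that epoch. The trial lasts $\lceil(2+2T_0)h_l^{-2}\rceil$ rounds. It *succeeds* if

$$\Big|\Gamma(\theta)+h_l^{-2}\sum_{l\le t<l+\theta h_l^{-2}}\eta_tN_t\Big|<\frac1{20}\qquad\text{for all }\theta\in[0,2+2T_0].$$

During a trial, $h_l^{-2}\eta_t=(1+o(1))h_l$. We use the martingale invariance principle (Hall and Heyde, 1980, Chapter 4): for any array of uniformly bounded martingale differences whose conditional variances converge uniformly to a positive constant, the diffusively rescaled sums converge in law to a Brownian motion. This holds for every such array, and Wiener measure has full support. Thus for large $t_0$, each trial succeeds with conditional probability at least some $p_0>0$, where $p_0$ depends only on $H$ and $T_0$.

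Let $k_u=\lfloor uh_u^2/(10+10T_0)\rfloor$. Consider the following three events.

- **(E1)** $\big|\sum_{l=u}^{t-1}\eta_lN_l\big|\le\eta_u\sqrt{t-u}\,\log u$ for all $t_0\le u<t\le2u$.
- **(E2)** $\big|\sum_{l=u}^{2u-1}\eta_l\zeta_lN_l\mathbf 1_{\{l\text{ regular}\}}\big|\le\eta_u^{5/3}\sqrt u\,\log^4u$ in every epoch.
- **(E3)** In every epoch with at least $k_u$ trials, at least $p_0k_u/2$ of the first $k_u$ succeed.

By Azuma's inequality, each individual bound in (E1) and (E2) fails with probability at most $2e^{-c\log^2u}$. The bound in (E3) fails in a given epoch with probability at most $e^{-ck_u}$. For large $t_0$, all three events therefore hold with probability at least $1/2$. We work on their intersection.

**Step 4: The reflected walk stays low.** Suppose round $t-1$ is regular and $\zeta_t>0$. Let $u\ge t_0$ be the last earlier round with $\zeta_u=0$. By (12) and (E1),

$$0<\zeta_l\le\eta_u\big(\sqrt{l-u}\,\log u-ch_u(l-u)\big)\qquad\text{for }u<l\le\min\{t,2u\}.$$

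The right side is negative at $l=2u$, so $t<2u$. Maximizing it over $l$ gives $\zeta_t\le Ch_u^2\log^2u\le h_t^2\log^3t$.

**Step 5: Induction over epochs.** We show that the first round $u$ of each epoch is regular and satisfies $a_u\ge2\vartheta\tau_u$. This holds at $t_0$ if $\vartheta\le\frac12$.

Assume it holds at $u$. Since $\tau_{2u}\le\sqrt2\,\tau_u$, (13), (14) and Step 4 show successively that all rounds through $2u$ are regular. Suppose, for a contradiction, that $a_{2u}<2\vartheta\tau_{2u}$. Then (14) gives $a_t\le3\vartheta\tau_t$ throughout the epoch, so

$$h_t/\sqrt3\le r_t\le h_t. \tag{15}$$

*There are many trials.* By (12),

$$\zeta_{t+1}^2\le\zeta_t^2-2\eta_t\zeta_t(\bar X_t+N_t)+\tfrac{\pi^2}4\eta_t^2 .$$

Both $\zeta_u^2$ and the bound in (E2) are $o(u\eta_u^2)$. Summing over the epoch thus gives $2\sum_t\eta_t\bar X_t\zeta_t\le3u\eta_u^2$. By (12) and (15),

$$2\eta_t\bar X_t\ge\tfrac\varepsilon8\,\eta_u^2/h_t^2 .$$

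The average of $\zeta_t/h_t^2$ over the epoch is therefore at most $H/2$. At least $u/2$ rounds have $\zeta_t\le Hh_t^2$, and each of them belongs to a trial. A trial lasts at most $(4+4T_0)h_u^{-2}$ rounds, so at least $k_u$ trials finish within the epoch.

*Each successful trial among these crosses a new checkpoint.* Let the trial start at $l$, and put $I_{l',t}=-\sum_{j=l'}^{t-1}\eta_j(\bar X_j+N_j)$. Iterating (12) gives

$$\zeta_t=\max\Big\{\zeta_l+I_{l,t},\ \max_{l<l'\le t}I_{l',t}\Big\}.$$

By (15), $h_l/2\le r_t\le h_l$ during the trial. On the first flat part of $\Gamma$, positivity of $\bar X_j$ gives $\zeta_t\le h_l^2/10$, and hence $s_t\le r_t^2/2$. On the second flat part, take $l'$ at the start of the rise and use $\bar X_j\le h_l$. This gives

$$s_t\ge\zeta_t\ge\big((T_0+10)-(T_0+1)-\tfrac1{10}-o(1)\big)h_l^2\ge8r_t^2 .$$

If $A_t$ stayed in one interval throughout the trial, then (a) or (b) of Step 2 would apply on one whole flat part. There $A_t$ would gain at least $(1-o(1))c_*T_0h_l=(8-o(1))h_l$. This is impossible, because the interval has length at most $4h_l$.

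*Conclusion.* By (15), consecutive checkpoints crossed in this epoch are at least $h_u/2$ apart. By (E3),

$$a_{2u}\ge(p_0k_u/2-1)\,h_u/2\ge c_2\tau_{2u},$$

where $c_2>0$ depends only on $p$, $p_0$ and $T_0$. None of these depends on $\vartheta$. We fix $\vartheta<\frac12\min\{c_2,1\}$ first, then $r$ and $K_0$, and then $t_0$. The last display now contradicts $a_{2u}<2\vartheta\tau_{2u}$.

Hence all rounds are regular with probability at least $1/2$. Lemma B.3 completes the proof of Theorem 3.2. ∎

## C Proofs for Section 4: Comparison-Normalized Reweighting

### C.1 A pathwise inequality

Nonincreasing square-summable stepsizes satisfy $\eta_t=O(t^{-1/2})$, so eventually $\mu_t=\log^{-2}(t+2)$. Fix a player and drop the index. Taking means in (2) gives

$$z_{t+1}=z_t-\Sigma_tw_t+O(\alpha_t)=z_t-\eta_tP_t\widehat D_t+O(\alpha_t), \tag{16}$$

where $P_t=\Sigma_t(\mu_tI+\Sigma_t)^{-1}$. This matrix is determined before round $t$ and satisfies $0\preceq P_t\preceq I$.

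**Lemma C.1.** *Let $H_t(u)=\frac12\|z_t-u\|^2-\mu_t\log\pi_t(u)$. Uniformly over $u\in\mathcal X_i$ and all sample paths,*

$$|\mu_t\log\pi_t(u)|\le C/\log(t+2),\qquad H_{t+1}(u)\le H_t(u)-\eta_t\langle\widehat D_t,z_t-u\rangle+C\epsilon_t,$$

*where $\epsilon_t=\eta_t^2\log^2(t+2)+1/(t\log^2(t+2))$.*

*Proof.* Clearly $\pi_t\ge t^{-2}$. The multiplicative factor in (2) increases the Lipschitz constant of $\log\pi_t$ by at most $2\|w_t\|\le1/R$, and adding $\alpha_t$ does not increase it. So $\log\pi_t$ is $(t/R)$-Lipschitz. Therefore $\pi_t\ge\pi_t(u)/e$ on the set $u+(\mathcal X_i-u)/t$, which has relative volume $t^{-d_i}$. It follows that $\pi_t(u)\le e\,t^{d_i}$, which proves the first bound.

By (16),

$$\tfrac12\|z_{t+1}-u\|^2\le\tfrac12\|z_t-u\|^2-\langle\Sigma_tw_t,z_t-u\rangle+C(\eta_t^2+\alpha_t).$$

Using $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$ in (2) gives

$$-\mu_t\log\pi_{t+1}(u)\le-\mu_t\log\pi_t(u)-\langle\mu_tw_t,z_t-u\rangle+C(\eta_t^2/\mu_t+\alpha_t).$$

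Add these inequalities and use $(\Sigma_t+\mu_tI)w_t=\eta_t\widehat D_t$. Replacing $\mu_t$ by $\mu_{t+1}$ on the left costs at most $C(\mu_t-\mu_{t+1})\log(t+2)\le C\epsilon_t$. ∎

### C.2 Proof of Theorem 4.1(i)

**Step 1: The potential converges.** Put $g_{i,t}=\nabla_i\Phi(z_t)$ and $\bar D_{i,t}=\mathbb E_t\widehat D_{i,t}$. We have $\|x_t-z_t\|+\delta_t\le C/t$. Averaging Lemma A.1 over the perturbations gives

$$\big\|\,\|g_{i,t}\|\bar D_{i,t}-g_{i,t}\big\|\le C/t. \tag{17}$$

Since $0\preceq P_{i,t}\preceq I$, this implies $\langle g_{i,t},P_{i,t}\bar D_{i,t}\rangle\ge-C/t$. Smoothness and (16) then give

$$\mathbb E_t\Phi(z_{t+1})\le\Phi(z_t)+C(\eta_t/t+\eta_t^2+\alpha_t).$$

The errors are summable, so $\Phi(z_t)$ converges almost surely. The $L^2$-bounded martingale series

$$\sum_t\eta_t(\widehat D_{i,t}-\bar D_{i,t})\qquad\text{and}\qquad\sum_t\eta_t\langle\widehat D_{i,t}-\bar D_{i,t},z_{i,t}\rangle$$

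also converge almost surely. Fix a sample path on which all these limits exist.

**Step 2: Accumulation points are stationary.** Let $z_{t_k}\to\bar z$. Interpolate the iterates after $t_k$ linearly, giving round $t$ the duration $\eta_t$. By (16), these paths are uniformly Lipschitz up to an error $C\sum_{t\ge t_k}\alpha_t\to0$. A subsequence converges uniformly on $[0,1]$ to a Lipschitz path $z(\cdot)$ with $z(0)=\bar z$. The potential is constant along this path.

Write $g_i=\nabla_i\Phi(z(\theta))$. Sum Lemma C.1 over a compact time interval on which $g_i\ne0$, and pass to the limit. The martingale terms and the terms $\mu_t\log\pi_t$ vanish. So do the errors $\epsilon_t$, because $\eta_t\log^2t\to0$ and $\sum_t1/(t\log^2(t+2))<\infty$. By (17), $\bar D_{i,t}$ converges uniformly to $g_i/\|g_i\|$. Consequently, at every $\theta\in(0,1)$ where $z$ is differentiable and $g_i\ne0$,

$$\big\langle\dot z_i+g_i/\|g_i\|,\ z_i-u\big\rangle\le0\qquad\text{for all }u\in\mathcal X_i. \tag{18}$$

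Taking $u=z_i(\theta\pm h)$, dividing by $h$ and letting $h\downarrow0$ gives $\langle g_i,\dot z_i\rangle=-\|g_i\|\|\dot z_i\|^2$. Thus, almost everywhere,

$$0=\frac d{d\theta}\Phi(z(\theta))=-\sum_i\|g_i\|\,\|\dot z_i\|^2 .$$

For each $i$, either $g_i=0$ or $\dot z_i=0$. By (18), $\operatorname{Gap}(z(\theta))=0$ almost everywhere, and continuity gives $\operatorname{Gap}(\bar z)=0$. Since $x_t-z_t\to0$, the result follows. ∎

### C.3 Proof of Theorem 4.1(ii)

Here $\mathbb E_t$ also conditions on $x_{-i,t}$.

**Step 1: The perturbation removes the bias.** Restrict $J_i(\cdot,x_{-i,t})$ to a chord of $\mathcal X_i$ parallel to $U_{i,t}$, and call the restriction $f$. By pseudoconvexity, $f'(s)(s^*-s)<0$ whenever $s^*$ minimizes $f$ and $s$ does not. Hence the minimizers form an interval, with $f'<0$ to its left and $f'>0$ to its right.

The signs of $f(s+\delta_t)-f(s-\delta_t)$ and $f'(s)$ can therefore differ only within $\delta_t$ of an endpoint of this interval. The exceptional set has length at most $4\delta_t$ on each chord. The played action is uniform in a ball of radius $\varsigma_t$, independently of $U_{i,t}$. By Fubini's theorem, the signs differ with probability at most $C\delta_t/\varsigma_t=C/t$.

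For every $x$, including stationary points, $\mathbb E_U[\operatorname{sgn}\langle\nabla_iJ_i(x),U\rangle U]=\kappa_{d_i}D_i(x)$. The bounded vectors $M_t=D_i(x_t)-\widehat D_{i,t}$ thus satisfy $\|\mathbb E_tM_t\|\le C/t$.

**Step 2: Summation.** The functions $H_t$ are uniformly bounded. Divide the inequality of Lemma C.1 by $\eta_t$ and sum by parts to get

$$\sup_u\sum_{t\le T}\langle\widehat D_{i,t},z_{i,t}-u\rangle\le\frac C{\eta_T}+C\sum_{t\le T}\frac{\epsilon_t}{\eta_t}\le C\sqrt T\log(T+2).$$

Since $\|x_{i,t}-z_{i,t}\|\le C/t$, it follows that

$$\operatorname{Reg}^D_{i,T}\le C\sqrt T\log(T+2)+\Big|\sum_{t\le T}\langle M_t,z_{i,t}-c_i\rangle\Big|+R\,\Big\|\sum_{t\le T}M_t\Big\| .$$

Each of the last two sums is a martingale with bounded increments plus a term of size $O(\log(T+2))$. Its expected norm is therefore $O(\sqrt T)$, which proves the bound. ∎
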